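\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Pk}{\mathsf{E}}
\newcommand{\plim}{P_{\mathrm{lim}}}

\title{Multiple testing with shared permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When thousands of permutation tests are run on one data set, it is common to draw a single sequence of random permutations and use it for every hypothesis. The known false discovery rate (FDR) guarantees for the Benjamini-Hochberg procedure with sequential Monte Carlo p-values assume separate permutations instead. We study the effect of sharing. For two-sample problems with $n$ subjects and comparable group sizes, we prove that a permutation p-value is valid \emph{conditionally on the drawn permutations}, up to a relative error of order $n^{-1/2}\log^{3/2}n$. This holds for every test statistic, for classical and sequential p-values, and simultaneously for all levels down to exponentially small ones. For independent features, the FDR is therefore controlled up to the same error, which is sharp apart from the logarithm. For correlation tests this is false: the FDR of the sequential procedure can be arbitrarily close to one. Finally, we consider arbitrarily dependent features. If each of the $M$ features is shuffled once and $\log M=o(n^{1/3})$, then shared and separate permutations can be coupled to make nearly the same discoveries at most levels.
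\end{abstract}

\tableofcontents

\section{Introduction}

A Monte Carlo permutation test compares an observed statistic $Y_0$ with statistics $Y_1,\ldots,Y_B$ computed from randomly permuted labels, and reports
\begin{equation}\label{eq:pperm}
P_B^{\mathrm{perm}}=\frac{1+L_B}{1+B},\qquad L_B=\sum_{t=1}^B\one\{Y_t\geq Y_0\}.
\end{equation}
With $M$ hypotheses, $B$ has to be of order $M/\alpha$. \citet{fbr} showed how to avoid this cost. They combine the Benjamini-Hochberg (BH) procedure \citep{bh} with an anytime-valid version of the Besag-Clifford (BC) p-value \citep{bc}, and need only $\mathcal O(\log M)$ permutations per hypothesis on average.

Their FDR guarantee assumes that every hypothesis receives its own permutations. In applications, the labels are often permuted once per round and all $M$ statistics are recomputed from the same permuted labels. For linear or rank statistics, a round is then a single matrix-vector product. After their Theorem~4.2, \citet{fbr} remark that they expect this practice to preserve the positive dependence (PRDS) required by BH, but know of no such result, even for \eqref{eq:pperm}.

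The difficulty is that a Monte Carlo p-value is valid only on average over the permutations \citep{hg}. For a particular list of permutations it can be anticonservative \citep{sko}. If the list is shared, all hypotheses are affected at once, and the data-dependent BH threshold may settle at exactly those levels where the list is most misleading. Earlier work relates to this problem in three ways.
\begin{enumerate}
\item FDR guarantees for sequential Monte Carlo methods \citep{sandve,zzt,fbr} rest on independence or PRDS of the Monte Carlo p-values. This is obtained by sampling separately for each hypothesis.
\item A prespecified list of permutations gives an exact test if it is a subgroup \citep{kh}, or if it is recentered at a randomly chosen member \citep{rbct}. These constructions change the test, and they do not address sequential stopping or dependent features.
\item Conformal p-values that share a calibration sample are PRDS \citep{bates}. The argument uses that all hypotheses are compared with the same scores, and FDR control is already lost for weighted conformal p-values \citep{lim}. If one only knows that the p-values are independent given a shared quantity, the FDR can approach the harmonic bound for arbitrary dependence \citep{lizhang}.
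\end{enumerate}

\paragraph{Our contributions.}
Let $n$ be the number of subjects and $\pi_0$ the proportion of true hypotheses. We obtain the following results for shared permutations.
\begin{enumerate}
\item In two-sample problems, permutation p-values are nearly valid given the permutations, whatever the test statistic (Theorem~\ref{theo:valid}). For independent features this gives
$\FDR\leq\pi_0\alpha\,(1+\mathcal O(n^{-1/2}\log^{3/2}n))$,
even for exponentially many hypotheses (Theorem~\ref{theo:fdr}). The power $n^{-1/2}$ is optimal, and PRDS fails (Proposition~\ref{prop:lower}).
\item For Pearson correlation tests on independent Gaussian noise, BH with anytime-valid BC p-values can have an FDR arbitrarily close to one (Theorem~\ref{theo:fail}).
\item One initial shuffle of each feature makes shared permutations behave like separate ones, with no assumption on the data (Theorem~\ref{theo:shuffle}). With a slightly randomized level, this carries the PRDS guarantee of \citet{fbr} over to shared permutations (Corollary~\ref{cor:prds}).
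\item In the Gaussian large-sample model with nonnegative correlations, the FDR is controlled exactly and no modification is needed (Theorem~\ref{theo:gauss}).
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setup} introduces the setting. Section~\ref{sec:two} treats two-sample problems, and Section~\ref{sec:fail} shows that its conclusions do not extend to all designs. In Section~\ref{sec:dep}, we turn to dependent features. The proofs are collected in Appendix~\ref{appn:proofs}.

\section{Permutation p-values from shared permutations}\label{sec:setup}

The $n$ subjects carry a fixed label vector $w_0\in\mathbb R^n$. The symmetric group $\Sym_n$ acts on vectors by permuting coordinates. Let $\Omega$ be the set of distinct rearrangements of $w_0$, let $N=|\Omega|$, and let $\mu$ be the uniform distribution on $\Omega$. In a \emph{two-sample problem}, $w_0$ consists of $n_1$ ones and $n_2$ zeros, so that $N=\binom{n}{n_1}$.

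For each $i\in\{1,\ldots,M\}$ we observe a feature $X^i=(X^i_1,\ldots,X^i_n)$, with entries in any measurable space, and test
\[
H_0^i:\ X_1^i,\ldots,X_n^i\text{ are exchangeable}.
\]
We write $I_0$ for the set of true hypotheses and $\pi_0=|I_0|/M$. A \emph{test statistic} is any real measurable function $S_i(w,x)$ that does not depend on the numbering of the subjects, meaning $S_i(gw,gx)=S_i(w,x)$ for $g\in\Sym_n$.

With \emph{shared permutations}, one i.i.d.\ sequence $\Pi=(w_1,w_2,\ldots)$ is drawn from $\mu$, independently of the data, and $Y_t^i=S_i(w_t,X^i)$ for all $i$ and $t\geq0$. With \emph{separate permutations}, each hypothesis uses an independent copy of $\Pi$. We call $\xi_t^i=\one\{Y_t^i\geq Y_0^i\}$ a loss indicator and put $L_t^i=\xi^i_1+\cdots+\xi^i_t$. Given the data, $\xi_1^i,\xi_2^i,\ldots$ are i.i.d.\ Bernoulli variables whose mean is the limiting p-value $\plim^i$.

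A \emph{rule} is a measurable map $q:\{0,1\}^{\mathbb N}\to[0,1]$, and it yields the p-values $P^i=q(\xi^i)$. Let $\PP_p$ and $\E_p$ refer to i.i.d.\ Bernoulli$(p)$ indicators. We call $q$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $q$ is nondecreasing in each indicator;
\item $\int_0^1\PP_p(q\leq x)\,dp\leq x$ for all $x$;
\item $q\geq\inf_{t\geq0}(1+L_t)/(1+t)$.
\end{enumerate}
Condition (R2) is the usual validity requirement. Condition (R3) says that the rule never reports less than the smallest value of \eqref{eq:pperm} along the sequence.

The classical p-value \eqref{eq:pperm} is regular. So is the final value $h/\gamma$ of the anytime-valid BC p-value, where $\gamma$ is the time of the $h$-th loss, because $h/\gamma=(1+L_{\gamma-1})/\gamma$. The binomial mixture strategy \citep{fr}, calibrated as in \citep[Section~5.2]{fbr}, is regular with any futility stop of the form $\inf\{t:L_t>z_t\}$. Indeed, it rejects at level $x$ only if a binomial variable with parameters $t+1$ and $bx$ exceeds $L_t$ with probability at least $b$, and then Markov's inequality gives $1+L_t\leq x(1+t)$.

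At level $\alpha$, BH rejects $R=\{i:P^i\leq\alpha r/M\}$, where $r\geq 0$ is the largest integer such that at least $r$ p-values are at most $\alpha r/M$. The FDR is $\E[|R\cap I_0|/\max(|R|,1)]$. One may stop sampling for a hypothesis as soon as BH rejects it. This leaves $R$ unchanged on every sample path \citep[Lemma~4.1]{fbr}, so all our results cover such early stopping.

\section{The Benjamini-Hochberg procedure in two-sample problems}\label{sec:two}

\subsection{Validity given the permutations}

Our first main result bounds how anticonservative a test can be once the permutations have been drawn.

\begin{theorem}\label{theo:valid}
For $\theta,\delta\in(0,1)$ there is a constant $C=C(\theta,\delta)$ with the following property. In a two-sample problem with $\min(n_1,n_2)\geq\theta n$, for every test statistic, every regular rule and every $i\in I_0$,
\[
\E\left[\sup_{N^{-1+\delta}\leq x\leq1}\left(\frac{\PP(P^i\leq x\mid\Pi)}{x}-1\right)_+^2\right]\leq C\,\frac{\log^3n}{n}.
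\]
\end{theorem}

The bound does not rely on a large number of permutations. Take $B=19$ and $x=0.05$. If a continuous statistic is compared with $19$ stored draws from its null distribution, the conditional level has a $\mathrm{Beta}(1,19)$ distribution, whose standard deviation is almost as large as its mean. If we store $19$ \emph{permutations} instead, the conditional level is at most $0.05+o_P(1)$ as $n\to\infty$, uniformly over statistics and null distributions. Note also that no limiting p-value is smaller than $1/N$, so the theorem covers almost the entire range of attainable levels on the logarithmic scale.

The proof considers the set of label vectors that would produce a loss. Under the null hypothesis, the distribution of this set is unchanged when subjects are permuted within the two groups. We show that the indicators of two independently permuted copies of the set are almost uncorrelated, on average over the observed rank. For small sets this follows from small-set expansion, and for large sets from the decomposition of $L^2(\Omega)$ into irreducible representations. The correlation also decays as a power of the level. Hence the errors at different levels are summable, and no factor depending on $M$ appears below.

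\subsection{FDR control}

\begin{theorem}\label{theo:fdr}
Consider a two-sample problem with $\min(n_1,n_2)\geq\theta n$ and $M/\alpha\leq N^{1-\delta}$. Suppose that $X^i$ is independent of $(X^j)_{j\neq i}$ for each $i\in I_0$. Then, for all test statistics and regular rules, BH with shared permutations satisfies
\[
\FDR\leq\pi_0\alpha\left(1+C(\theta,\delta)\frac{\log^{3/2}n}{\sqrt n}\right).
\]
\end{theorem}

Thus the guarantee for separate permutations under independence \citep[Proposition~5.2]{fbr} survives sharing, up to a vanishing relative error. This error cannot be removed, even for the classical p-value.

\begin{proposition}\label{prop:lower}
Let $n_1=n_2$, $M=2$ and $\alpha=2/3$, and use \eqref{eq:pperm} with $B=2$ shared permutations.
\begin{enumerate}[label=(\alph*)]
\item If the features are independent $\mathcal N(0,I_n)$ vectors and $S_i(w,x)=\sum_kw_kx_k$, which gives the one-sided permutation $t$-test, then $\FDR=\alpha+(3+o(1))/(8\pi^2n)$.
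\item If the second feature is replaced by a suitable deterministic non-null feature and statistic, then $\FDR=\pi_0\alpha+(c+o(1))/\sqrt n$ for some $c>0$.
\end{enumerate}
\end{proposition}

In particular, p-values from shared permutations need not be PRDS when the data are independent. Part (b) shows that the rate in Theorem~\ref{theo:fdr}, as a bound for all levels and statistics, is optimal up to the logarithm.

\section{FDR inflation for correlation tests}\label{sec:fail}

One might expect Theorem~\ref{theo:fdr} to hold for any label vector once $n$ is large. For sequential rules, this is far from true.

\begin{theorem}\label{theo:fail}
Let $\alpha,\varepsilon\in(0,1)$. Suppose the rule satisfies $q\leq\kappa/(t+1)$ whenever $L_t=0$, as the anytime-valid BC p-value does with $\kappa=h$. Then there is an integer $r_0$ such that, for all large $n$, there is a label vector $w_0\in\mathbb R^n$ with the following property. If $M=n^{r_0+1}$ independent $\mathcal N(0,I_n)$ features are tested using their Pearson correlation with the labels, then BH with shared permutations has $\FDR\geq1-\varepsilon$.
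\end{theorem}

With separate permutations and anytime-valid BC p-values, the FDR in this example is at most $\alpha$. The labels we construct contain a few subjects with very high leverage. A feature that is extreme on these subjects can lose only to a permutation that leaves them in place. If such a permutation arrives late, many null features have no losses at the same time, and BH rejects them together. A sequential rule offers a new opportunity for this at every scale.

The exponent $r_0$ in our construction grows exponentially in $\kappa/\alpha$. The theorem therefore rules out a general guarantee, but it should not be read as a description of typical data.

\section{Shared permutations with dependent features}\label{sec:dep}

\subsection{One shuffle per hypothesis}

If features are dependent, shared permutations make their Monte Carlo errors dependent as well. Two identical features, for example, have identical losses. We propose a simple way to weaken this dependence. Compute $Y_0^i=S_i(w_0,X^i)$ as before. Then draw independent uniform $\sigma_1,\ldots,\sigma_M\in\Sym_n$ once, and set
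\begin{equation}\label{eq:shuffle}
Y_t^i=S_i(w_t,\sigma_iX^i),\qquad t\geq1.
\end{equation}
This costs one permutation per hypothesis, after which every round uses one shared label vector. The distribution of each single p-value is unchanged. The $\mathcal O(\log M)$ bound of \citep[Proposition~4.4]{fbr} also remains true, since it holds on every sample path.

We compare rejection sets by $d(R,R')=1-|R\cap R'|/|R\cup R'|$, with the convention $0/0=1$. The false discovery proportions of $R$ and $R'$ differ by at most $d(R,R')$.

\begin{theorem}\label{theo:shuffle}
Suppose that at least two subjects have the same label. Fix arbitrary data and test statistics, and use the classical p-value with any $B$ or the anytime-valid BC p-value with any $h$. Let $R_a$ and $R'_a$ be the BH rejection sets at level $a$ under \eqref{eq:shuffle} and under separate permutations. Then the two vectors of p-values can be coupled such that, for every $\alpha\in(0,1)$,
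\[
\int_{\alpha/2}^{\alpha}\E\big[d(R_a,R'_a)\big]\,\frac{da}{a}\leq C\,\frac{\log(nM)}{n^{1/3}},
\]
where $C$ is a universal constant.
\end{theorem}

The tie among the labels only serves to exclude statistics that detect the parity of a permutation. The labels in Theorem~\ref{theo:fail} have ties, so the conclusion is false without the shuffle. We average over the level because $R_a$ is a discontinuous function of the p-values. Since the theorem holds for each data set, it transfers guarantees under any form of dependence.

\begin{corollary}\label{cor:prds}
In the setting of Theorem~\ref{theo:shuffle}, let the data be random and suppose that BH with separate permutations has $\FDR\leq\pi_0a$ at each level $a\leq\alpha$. Let $\Delta\in(0,\log2]$ and run BH under \eqref{eq:shuffle} at level $\alpha e^{-\Delta U}$, where $U$ is an independent uniform variable on $[0,1]$. Then
\[
\FDR\leq\Big(1-\frac{\Delta}{3}\Big)\pi_0\alpha+\frac{C\log(nM)}{\Delta\,n^{1/3}}.
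\]
\end{corollary}

By \citep[Theorem~4.2]{fbr}, the assumption holds for anytime-valid BC p-values if the limiting p-values are strongly PRDS on $I_0$. This means that $\PP((\plim^j)_{j\leq M}\in D\mid\plim^i=x)$ is nondecreasing in $x$ for all $i\in I_0$ and increasing sets $D$. The corollary gives $\FDR\leq\alpha$ as soon as $\Delta^2\geq3C\log(nM)/(\alpha n^{1/3})$. For fixed $\alpha$ and $\log M=o(n^{1/3})$, we may therefore let $\Delta\to0$.

\subsection{Exact control for positively correlated Gaussian statistics}

For one important type of dependence, neither the shuffle nor the random level is needed. Write $Y_t=(Y_t^1,\ldots,Y_t^M)$, let $\Sigma$ be a correlation matrix, and suppose that
\begin{equation}\label{eq:gauss}
Y_0\sim\mathcal N(\vartheta,\Sigma)\quad\text{and}\quad Y_1,Y_2,\ldots\sim\mathcal N(0,\Sigma)\quad\text{are independent},
\end{equation}
with $I_0=\{i:\vartheta_i=0\}$. By the central limit theorem, this is the limit of standardized mean differences under shared permutations, for fixed $M$, i.i.d.\ errors with correlation matrix $\Sigma$, comparable group sizes and shifts of order $n^{-1/2}$. Under separate permutations, $Y_1,Y_2,\ldots$ would have independent coordinates instead.

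\begin{theorem}\label{theo:gauss}
In model \eqref{eq:gauss}, suppose $\Sigma_{ij}\geq0$ for all $i\in I_0$ and all $j$. Then BH has $\FDR\leq\pi_0\alpha$ with classical p-values for any $B$, and with anytime-valid BC p-values for any $h$.
\end{theorem}

\section{Conclusion}

Our results lead to three recommendations.
\begin{enumerate}
\item In large two-sample studies with comparable group sizes and independent features, permutations can be shared as they are, for any test statistic and any regular rule.
\item For other designs, FDR control under sharing should not be taken for granted, particularly when the p-values are sequential.
\item For general designs or dependent features, each feature can be shuffled once. This keeps the computational benefit of sharing and asymptotically recovers the behavior of separate permutations at most levels.
\end{enumerate}
We have not made the constants explicit, so our bounds give rates rather than numerical corrections. It remains open whether Theorem~\ref{theo:valid} extends to very unbalanced groups, and whether the rate in Theorem~\ref{theo:shuffle} is optimal. For dependent features without the shuffle, we have proved FDR control only in model \eqref{eq:gauss}.

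\appendix
\section{Omitted proofs}\label{appn:proofs}

Inner products and norms of functions on $\Omega$ refer to $\mu$, and $\|\cdot\|=\|\cdot\|_2$. The constant $C$ may change from line to line. It depends only on $(\theta,\delta)$ in Section~\ref{appn:two} and is universal elsewhere.

\subsection{Two general lemmas}

\begin{lemma}\label{lemma:tail}
A regular rule satisfies $\PP_p(q\leq x)\leq2e^{-p/(2x)}$ for all $x>0$.
\end{lemma}
\begin{proof}
We may assume $p>2x\log2$. Take $y>x$ with $p\geq2y\log2$. The process $W_t=2^{-L_t}(1-p/2)^{-t}$ is a nonnegative martingale with $W_0=1$. If $q\leq x$, then (R3) gives a time $t$ with $1+L_t\leq y(1+t)$, and in particular $1+t\geq1/y$. At this time,
\[
\log W_t\geq \frac{pt}2-L_t\log2\geq(1+t)\Big(\frac p2-y\log2\Big)\geq\frac p{2y}-\log2 .
\]
Apply Ville's inequality and let $y\downarrow x$.
\end{proof}

The next lemma combines the tensorization of correlation \citep{wits} with the eigenvalue multiplicity argument known from quasirandom groups \citep{gowers}.

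\begin{lemma}\label{lemma:var}
Partition the subjects into blocks of size at least $m\geq5$, such that every $w\in\Omega$ has two equal entries in each block. Let $H$ be the group of permutations preserving each block, and let $\Av$ be the orthogonal projection onto the $H$-invariant functions. Let $A\subset\Omega$ have measure $p\in(0,1)$, and put
\[
\psi=\frac{\one_A-p}{\sqrt{p(1-p)}},\qquad z=\|\Av\psi\|^2 .
\]
Let $g$ be uniform on a coset $Hg_0$, independently of $\Pi$, and let $\xi_t=\one_A(gw_t)$. Then, for every measurable $\phi:\{0,1\}^{\mathbb N}\to[0,1]$,
\[
\Var\big(\E[\phi(\xi)\mid\Pi]\big)\leq\Big(z+\min\Big\{2p,\frac1{m-1}\Big\}\Big)\,\E_p\phi .
\]
\end{lemma}
\begin{proof}
Let $g'$ be an independent copy of $g$ and $\xi'_t=\one_A(g'w_t)$. Given $(g,g')$, the pairs $(\xi_t,\xi'_t)$ are i.i.d.\ with Bernoulli$(p)$ marginals. Their correlation is $\rho=\langle\psi,\psi\circ\sigma\rangle$, where $\sigma=g'g^{-1}$ is uniform on $H$. Expand $\phi$ in the orthonormal basis $\prod_{t\in T}\big[(\xi_t-p)/\sqrt{p(1-p)}\big]$, indexed by finite $T\subset\mathbb N$. This gives
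\[
\Var\big(\E[\phi(\xi)\mid\Pi]\big)=\E[\phi(\xi)\phi(\xi')]-(\E_p\phi)^2=\sum_{T\neq\emptyset}\hat\phi(T)^2\,\E\rho^{|T|}\leq\max\{\E\rho,\E\rho^2\}\,\E_p\phi .
\]
Since $\Av$ averages over $H$, we have $\E\rho=z\leq 1$. It remains to bound $\E\rho^2$.

If $p\leq1/2$, then $-b\leq\rho\leq1$ with $b=p/(1-p)\leq2p$. Hence $\rho^2\leq b+(1-b)\rho$ and $\E\rho^2\leq z+2p$. For $p>1/2$ the last bound is trivial.

Next let $\psi'=\psi-\Av\psi$ and $\Gamma f=\E[\langle f,\psi'\circ\sigma\rangle\,\psi'\circ\sigma]$. Then $\E\rho^2=z^2+\langle\psi',\Gamma\psi'\rangle$. The operator $\Gamma$ is positive semidefinite, has trace at most one and commutes with $H$. Its range is orthogonal to the invariant functions. Each eigenspace with positive eigenvalue is therefore a representation of $H$ on which the symmetric group of some block acts nontrivially. The sign representation of that group does not occur in $L^2(\Omega)$, because every $w$ is fixed by one of its transpositions. All other nontrivial irreducible representations of $\Sym_k$, $k\geq5$, have dimension at least $k-1$ \citep{jk}. Thus every positive eigenvalue has multiplicity at least $m-1$, and so it is at most $1/(m-1)$. It follows that $\E\rho^2\leq z+1/(m-1)$.
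\end{proof}

\subsection{Proofs for two-sample problems}\label{appn:two}

Without loss of generality, $n_1\leq n_2$. We may assume that $n$ is large in terms of $(\theta,\delta)$, since the ratio in Theorem~\ref{theo:valid} is at most $2^n$. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item There is an orthogonal decomposition $L^2(\Omega)=\bigoplus_{k=0}^{n_1}\mathcal V_k$ into $\Sym_n$-invariant subspaces, where $\mathcal V_0$ consists of the constants and $\dim\mathcal V_k=\binom nk-\binom n{k-1}$. The Laplacian $\mathsf L$ of the random transposition walk has eigenvalue $2k(n-k+1)/(n(n-1))$ on $\mathcal V_k$ \citep{diaconis}. We write $\Pk_k$ for the projection onto $\mathcal V_k$.
\item There is $t\leq C(\theta)n$ such that $\|e^{-t\mathsf L}f\|_8\leq\|f\|_2$ for all $f$; see \citep{ly} and \citep[Theorems~1 and~2]{fow}. By (F1) and duality, it follows that $\|\Pk_kf\|_8\leq e^{Ck}\|f\|_{8/7}$.
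\item Give $\{0,1\}^n$ the product Bernoulli measure with a parameter in $[\theta,1-\theta]$, and let $f$ be the indicator of a set of measure $u$. If $s\geq2$ and $0\leq\varrho\leq\theta^{1-2/s}/(s-1)$, then the Fourier coefficients satisfy $\sum_T\varrho^{|T|}\hat f(T)^2\leq u^{2-2/s}$ \citep[Section~10.3]{odonnell}.
\end{enumerate}
We also use the dyadic decomposition behind the Rademacher-Menshov and Christ-Kiselev \citep{ck} inequalities. A list of at most $2^\ell$ items is cut, at each depth $r=0,\ldots,\ell$, into at most $2^r$ consecutive blocks of length $2^{\ell-r}$, of which the last may be shorter. Every initial segment of the list is a disjoint union of blocks, at most one from each depth.

For $v\in\Omega$, let $\Av_v$ be the projection onto the functions that are invariant under the stabilizer of $v$. The following lemma is the main step.

\begin{lemma}\label{lemma:key}
There is $c=c(\theta,\delta)\in(0,\delta/8]$ such that the following holds. If $D\subseteq\Omega$ has measure $u\geq N^{-1+\delta/2}$ and $\mathcal C$ is a nested family of subsets of $D$, then
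\[
\mathcal I:=\int_D\ \max_{A\in\mathcal C}\big\|\Av_v(\one_A-\mu(A))\big\|^2\,d\mu(v)\leq C\,\frac{u^{2+c}}n .
\]
\end{lemma}
\begin{proof}
The orbits of the stabilizer of $v$ are indexed by $d\in\{0,\ldots,n_1\}$, the number of coordinates where $v$ is one and $w$ is zero. Orbit $d$ has $N_d=\binom{n_1}d\binom{n_2}d$ elements. Let $T_df(v)$ be the mean of $f$ over this orbit.

\emph{Small sets.} We have
\[
\|\Av_v(\one_A-\mu(A))\|^2\leq\|\Av_v\one_A\|^2\leq\|\Av_v\one_D\|^2=\sum_d\frac{N_d}N\,\big(T_d\one_D(v)\big)^2 .
\]
Since $(N_d/N)T_d\one_D(v)$ is the measure of the part of $D$ in orbit $d$, it follows that
\begin{equation}\label{eq:orbits}
\mathcal I\leq\sum_d\min\{u,N_d/N\}\,\langle\one_D,T_d\one_D\rangle .
\end{equation}
A term with $N_d\leq N^{\delta/4}$ is at most $N^{-1+\delta/4}u\leq N^{-\delta/4}u^2\leq u^{2+\delta/4}$.

For the other terms, put $\varrho_d=1-dn/(n_1n_2)$ and let $\beta\in(0,1/2)$. If $\varrho_d>1-\beta$, then $d<\beta n$. If $\varrho_d<-1+\beta$, then $n_1\geq d>(2-\beta)n_1n_2/n$. This gives $n_2<n/(2-\beta)$, hence $d>(2-\beta)n_1/2>(1-\beta)n/2$, and so $(n_1-d)+(n_2-d)<\beta n$. In both cases, $N_d\leq(e/\beta)^{2\beta n}$. As $N\geq2^{\theta n}$, we can fix $\beta=\beta(\theta,\delta)$ so small that $N_d>N^{\delta/4}$ implies $|\varrho_d|\leq1-\beta$.

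For such a $d$, let $\zeta,\zeta'\in\{0,1\}^n$ have i.i.d.\ coordinate pairs, which equal $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $(n_1-d)/n$, $d/n$, $d/n$, $(n_2-d)/n$. Each pair has Bernoulli$(n_1/n)$ marginals and correlation $\varrho_d$. The four counts can take at most $(n+1)^3$ values, and the most likely value is their mean $(n_1-d,d,d,n_2-d)$. Given this value, $\zeta$ is uniform on $\Omega$ and $\zeta'$ is uniform on orbit $d$ of $\zeta$. Also, $\PP(\zeta\in D)\leq u$. Hence (F3), with $s>2$ close enough to $2$, gives
\[
\frac{\langle\one_D,T_d\one_D\rangle}{(n+1)^3}\leq\PP(\zeta\in D,\zeta'\in D)=\sum_T\varrho_d^{|T|}\,\widehat{\one_D}(T)^2\leq\sum_T(1-\beta)^{|T|}\,\widehat{\one_D}(T)^2\leq u^{1+2c}
\]
for some $c\in(0,\delta/8]$. By \eqref{eq:orbits}, $\mathcal I\leq(n+1)^4u^{2+2c}$. This proves the lemma for $u\leq n^{-5/c}$.

\emph{Large sets.} Let $u>n^{-5/c}$. Let $Z_{k,v}\in\mathcal V_k$ be defined by $\langle Z_{k,v},f\rangle=\Pk_kf(v)$. By transitivity, $\|Z_{k,v}\|^2$ does not depend on $v$, so it equals the trace of $\Pk_k$, which is $\dim\mathcal V_k$. The $n_1+1$ functions $Z_{k,v}$ are orthogonal and invariant under the stabilizer of $v$. Since there are $n_1+1$ orbits, they span the range of $\Av_v$. Therefore
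\begin{equation}\label{eq:zonal}
\|\Av_v(\one_A-\mu(A))\|^2=\sum_{k\geq1}\frac{(\Pk_k\one_A(v))^2}{\dim\mathcal V_k}.
\end{equation}
Order $D$ so that the members of $\mathcal C$ are initial segments, and decompose it dyadically with $|D|\leq2^\ell<2|D|$. Then $\ell\leq n$, and a block of depth $r$ has measure at most $2^{1-r}u$. Fix an integer $k_0\geq3+15/(2c)$.

For $1\leq k\leq k_0$, (F2) gives
\[
\Big\|\max_{A\in\mathcal C}|\Pk_k\one_A|\Big\|_8\leq\sum_{r=0}^{\ell}\Big(\sum_{F\text{ of depth }r}\|\Pk_k\one_F\|_8^8\Big)^{1/8}\leq C\sum_{r\geq0}\big(2^r(2^{1-r}u)^7\big)^{1/8}\leq Cu^{7/8}.
\]
By H\"older's inequality, $\int_D\max_A(\Pk_k\one_A)^2\,d\mu\leq Cu^{3/4}u^{7/4}$. Since $\dim\mathcal V_k\geq n-1$, these terms of \eqref{eq:zonal} contribute at most $Cu^{5/2}/n$ to $\mathcal I$.

For $k>k_0$, we use $\max_A(\Pk_k\one_A)^2\leq(\ell+1)\sum_F(\Pk_k\one_F)^2$, where $F$ runs over all blocks. Integrating over $\Omega$ and summing over $k$ gives at most $(\ell+1)^2u$. Moreover,
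\[
\dim\mathcal V_k\geq\frac1{n+1}\binom nk\geq\frac1{n+1}\binom n{k_0+1}\geq \frac{n^{k_0}}C .
\]
These terms thus contribute at most $Cun^{2-k_0}\leq Cu^{5/2}/n$. As $c\leq1/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:valid}]
We drop the index $i$ and proceed in three steps.

\emph{Step 1: Reduction to nested sets.} Let $g$ be uniform on $\Sym_n$ and independent of everything else. Under the null hypothesis we may replace $X$ by $g^{-1}X$, and $S(w,g^{-1}X)=S(gw,X)$. The supremum in the theorem is a convex function of the conditional distribution function. By Jensen's inequality, it thus suffices to prove the bound for fixed $X$, with $g$ and $\Pi$ as the only sources of randomness.

List $\Omega$ as $v_1,\ldots,v_N$ in nonincreasing order of $S(\cdot,X)$, and put $A_j=\{v_1,\ldots,v_j\}$. Define $J$ by $gw_0=v_J$, so that $J$ is uniform on $\{1,\ldots,N\}$. A loss occurs whenever $gw_t\in A_J$. By (R1), we may therefore assume $\xi_t=\one\{gw_t\in A_J\}$. Let $G(\phi)=\E[\phi(\xi)\mid\Pi]$. By (R1) and (R2),
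\begin{equation}\label{eq:mean}
\E\,G(\one\{q\leq x\})=\frac1N\sum_j\PP_{j/N}(q\leq x)\leq\int_0^1\PP_p(q\leq x)\,dp\leq x .
\end{equation}
Given $J=j$, the permutation $g$ is uniform on a coset of the stabilizer of $v_j$. Lemma~\ref{lemma:var} and Minkowski's inequality give, for $0\leq\phi\leq1$,
\begin{equation}\label{eq:sd}
\sqrt{\Var\,G(\phi)}\leq\frac1N\sum_j\sqrt{\eta_j\,\E_{j/N}\phi},\qquad \eta_j=z_j+\min\Big\{\frac{2j}N,\frac1{n_1-1}\Big\},
\end{equation}
where $z_N=0$ and $z_j=\|\Av_{v_j}(\one_{A_j}-p)\|^2/(p(1-p))$ with $p=j/N$ for $j<N$.

\emph{Step 2: The sum of the $\eta_j$.} For integers $N^{\delta/2}\leq k\leq N/2$, Lemma~\ref{lemma:key} with $D=A_k$ gives
\[
\frac1N\sum_{k/2<j\leq k}z_j\leq\frac{4N}k\cdot\frac{C(k/N)^{2+c}}n\leq \frac{C(k/N)^{1+c}}n .
\]
The same bound holds for the sum over $k/2<N-j\leq k$. To see this, apply the lemma to $D=\{v_{N-k},\ldots,v_N\}$ and the complements of the $A_j$. We sum these bounds over dyadic ranges and use $z_j\leq1$ for the $\mathcal O(N^{\delta/2})$ indices that remain at the two ends. For $N^{-1+\delta}\leq u\leq1$, this yields
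\[
\frac1N\sum_{j\leq uN}z_j\leq \frac{Cu^{1+c}}n+CN^{-1+\delta/2}\leq\frac{Cu^{1+c}}n,
\]
because $N^{-1+\delta/2}\leq u^{1+\delta/4}N^{-\delta/4}$. With $\varepsilon(u)=\min\{u^c,1/n\}$, we conclude that
\begin{equation}\label{eq:eta}
\frac1N\sum_{j\leq \min(u,1)N}\eta_j\leq Cu\,\varepsilon(u)\qquad\text{for all }u\geq N^{-1+\delta}.
\end{equation}

\emph{Step 3: The supremum over levels.} Fix $s\in[N^{-1+\delta},1]$. Put $\omega_j=\max\{1,j/(Ns)\}^2$ and $\nu(\phi)=N^{-1}\sum_j\omega_j\E_{j/N}\phi$. Note that $\E\,G(\phi)\leq\nu(\phi)$ for $\phi\geq0$. From \eqref{eq:eta} and $\varepsilon(2^ls)\leq2^{l/2}\varepsilon(s)$, we get
\[
\frac1N\sum_j\frac{\eta_j}{\omega_j}\leq C\sum_{l\geq0}4^{-l}\,2^ls\,\varepsilon(2^ls)\leq Cs\,\varepsilon(s).
\]
Applying the Cauchy-Schwarz inequality in \eqref{eq:sd} now gives
\begin{equation}\label{eq:incr}
\Var\,G(\phi)\leq Cs\,\varepsilon(s)\,\nu(\phi)\qquad\text{for }0\leq\phi\leq1 .
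\end{equation}
By Lemma~\ref{lemma:tail}, $\nu_0:=\nu(\one\{q\leq s\})\leq2N^{-1}\sum_j\omega_je^{-j/(2Ns)}\leq Cs$.

The functions $\one\{q<x\}+\lambda\one\{q=x\}$, with $x\leq s$ and $\lambda\in[0,1]$, are totally ordered, and $\nu$ takes every value in $[0,\nu_0]$ on them. Choose among them $0=\phi_0\leq\cdots\leq\phi_{2^\ell}=\one\{q\leq s\}$ with $\nu(\phi_k)=k2^{-\ell}\nu_0$. For $x\leq s$, the function $\one\{q\leq x\}$ lies between two consecutive $\phi_k$. By \eqref{eq:mean},
\[
G(\one\{q\leq x\})-x\leq\max_k|G(\phi_k)-\E\,G(\phi_k)|+2^{-\ell}\nu_0 .
\]
Decompose the list of increments $\phi_k-\phi_{k-1}$ dyadically. By \eqref{eq:incr}, the variances of $G$ over the blocks of any one depth sum to at most $Cs^2\varepsilon(s)$. The maximum therefore has second moment at most $C(\ell+1)^2s^2\varepsilon(s)$. Taking $\ell=\lceil\log_2(1/\varepsilon(s))\rceil$, we obtain
\[
\E\sup_{s/2<x\leq s}\Big(\frac{G(\one\{q\leq x\})}x-1\Big)_+^2\leq C\,\varepsilon(s)\log^2\frac1{\varepsilon(s)} .
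\]
Finally, sum over all $s=2^{-l}\geq N^{-1+\delta}$. There are $\mathcal O(\log n)$ terms with $\varepsilon(s)=1/n$, and the remaining terms sum to $\mathcal O(n^{-1}\log^2n)$. The total is $\mathcal O(n^{-1}\log^3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fdr}]
Let $i\in I_0$, and let $r_i$ be the number of BH rejections after setting $P^i$ to zero. The events $\{i\in R,|R|=r\}$ and $\{P^i\leq\alpha r/M,r_i=r\}$ coincide. Given $\Pi$, the variables $P^i$ and $r_i$ are independent. Hence
\[
\E\Big[\frac{\one\{i\in R\}}{\max(|R|,1)}\,\Big|\,\Pi\Big]=\sum_{r=1}^M\frac{\PP(P^i\leq\alpha r/M\mid\Pi)}r\,\PP(r_i=r\mid\Pi)\leq\frac\alpha M\sup_{\alpha/M\leq x\leq1}\frac{\PP(P^i\leq x\mid\Pi)}x .
\]
Take expectations, apply Theorem~\ref{theo:valid} and Jensen's inequality, and sum over $I_0$.
\end{proof}

\subsection{Proofs for the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
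We condition on $w_0,w_1,w_2$ being distinct, which changes the FDR by $\mathcal O(1/N)$. Let $\pi a$ be the angle at $w_0$ in the triangle they span. By symmetry, $\E a=1/3$. Given $\Pi$, a Gaussian feature has one loss with probability $a$ and no loss with probability $b=(1-a)/2$.

Let $\rho_{st}$ be the sample correlation of $w_s$ and $w_t$. The squared side lengths are $n(1-\rho_{st})/2$, so the law of cosines gives
\[
a-\frac13=\frac{\rho_{01}+\rho_{02}-2\rho_{12}}{2\sqrt3\,\pi}+\mathcal O\Big(\max_{s<t}\rho_{st}^2\Big).
\]
By the permutation central limit theorem, $\sqrt n(\rho_{01},\rho_{02},\rho_{12})$ converges to $\mathcal N(0,I_3)$. All its moments are bounded, by Hoeffding's inequality for the hypergeometric distribution. In particular, $n\Var(a)\to1/(2\pi^2)$.

(a) BH rejects if some feature has no loss or both have one loss. Hence
\[
\FDR=\E[2b-b^2+a^2]=\tfrac23+\tfrac34\Var(a).
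\]

(b) Take $X^2=w_0$, and let $S_2(w,x)$ be the indicator that $w=x$ or that $w$ and $x$ are negatively correlated. The second feature has two losses exactly on $F=\{\rho_{01}<0,\rho_{02}<0\}$. Hence
\[
\FDR=\E\Big[b\one_F+\frac{a+b}2\one_{F^c}\Big]=\frac13-\frac34\,\E\Big[\Big(a-\frac13\Big)\one_F\Big].
\]
By the expansion above, $\sqrt n\,\E[(a-1/3)\one_F]$ converges to a negative constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fail}]
Put $K=2\kappa/\alpha$ and choose $r_0$ with $(1-e^{-K})^{r_0}<\varepsilon/2$. Let $w_0=(\lambda^{-1},\ldots,\lambda^{-r_0},0,\ldots,0)$ for a large $\lambda$. Up to an increasing transformation that does not depend on $t$,
\[
Y_t^i=\sum_{k\leq r_0}\lambda^{-k}X^i_{g_t(k)},
\]
where $g_0$ is the identity and $g_1,g_2,\ldots$ are i.i.d.\ uniform on $\Sym_n$. For $1\leq r\leq r_0$, let $m_r=n(n-1)\cdots(n-r+1)$ and $B_r=\lfloor Km_r\rfloor$, and let $B_0=0$.

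Let $F_r$ be the event that no $g_t$ with $1\leq t\leq B_r$ fixes each of $1,\ldots,r$. Define $F'_r$ in the same way, using only $B_{r-1}<t\leq B_r$. The events $F'_r$ are independent, and as $n\to\infty$,
\[
\PP(F'_r)\geq(1-1/m_r)^{Km_r}\to e^{-K},\qquad\PP(F'_r\setminus F_r)\leq B_{r-1}/m_r\to0 .
\]
So for large $n$, some $F_r$ occurs with probability at least $1-\varepsilon/2$.

Say that feature $i$ has type $r$ if $X^i_1>\cdots>X^i_r>\max_{k>r}X^i_k$. This has probability $1/m_r$, and $M/m_r\geq n$. For large $n$, with probability at least $1-\varepsilon/4$, there are at least $M/(2m_r)$ features of type $r$ for every $r\leq r_0$.

Suppose that feature $i$ has type $r$ and that $g$ moves one of $1,\ldots,r$. At the first moved index $k$ we have $g(k)>k$, and so $X^i_{g(k)}<X^i_k$. Hence $g$ produces no loss if $\lambda$ is large enough. For fixed $n$ there are finitely many triples $(i,r,g)$. We can therefore fix $\lambda$ such that this holds for all of them with probability at least $1-\varepsilon/4$.

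On the intersection of the three events, there is an $r$ for which at least $M/(2m_r)$ features have $L^i_{B_r}=0$. Their p-values are at most $\kappa/(Km_r)=\alpha/(2m_r)$, so BH rejects them. Since all hypotheses are true, $\FDR\geq1-\varepsilon$.
\end{proof}

\subsection{Proofs for dependent features}

\begin{proof}[Proof of Theorem~\ref{theo:shuffle}]
We may assume $n\geq5$. Put $p_i=\plim^i>0$ for the BC rule and $p_i=\max\{\plim^i,1/(B+1)\}$ for the classical rule. Under either sampling scheme, Lemma~\ref{lemma:tail} and Markov's inequality for the number of losses give
\begin{equation}\label{eq:tails}
\PP(P^i\leq y)\leq2e^{-p_i/(2y)},\qquad\PP(P^i>y)\leq2p_i/y .
\end{equation}
If $p_i=1/(B+1)$, the first bound holds because its left side vanishes for $y<p_i$ and its right side exceeds one otherwise.

\emph{Step 1: The coupling.} Let $\eta=1/\lceil n^{1/3}\rceil\leq1/2$, and round all p-values up to the grid $\{e^{-l\eta}:l=0,1,\ldots\}$. Let $b_i(y)$ be the probability that the $i$-th rounded p-value equals $y$. Let $b_i^\Pi(y)$ be the same probability given $\Pi$ under \eqref{eq:shuffle}. Lemma~\ref{lemma:var} with $H=\Sym_n$, for which $z=0$, gives
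\begin{equation}\label{eq:cell}
\E|b_i^\Pi(y)-b_i(y)|\leq\sqrt{b_i(y)/(n-1)} .
\end{equation}
(If $\plim^i=1$, the left side is zero.) Given $\Pi$, the p-values under \eqref{eq:shuffle} are independent. Given $\Pi$, and independently over $i$, we take a maximal coupling of $b_i^\Pi$ and $b_i$, and then draw the unrounded p-values from their conditional distributions. The first resulting vector has the distribution under \eqref{eq:shuffle}. The second has the distribution under separate permutations.

Let $U_i\leq V_i$ be the smaller and the larger of the two rounded p-values. Put
\[
D(x)=\#\{i:U_i\leq x,\ U_i<V_i\}.
\]
By maximality, $\PP(U_i=y<V_i\mid\Pi)\leq|b_i^\Pi(y)-b_i(y)|$. For $y_k=xe^{-k}$, the interval $(y_{k+1},y_k]$ contains at most $1/\eta$ grid points. The Cauchy-Schwarz inequality and \eqref{eq:tails} thus give
\[
\sum_{y\leq x}\sqrt{b_i(y)}\leq \frac C{\sqrt\eta}\sum_{k\geq0}\min\Big\{\Big(\frac{y_k}{p_i}\Big)^2,\Big(\frac{p_i}{y_k}\Big)^{1/2}\Big\}\leq\frac C{\sqrt\eta}\min\Big\{1,\frac{x^2}{p_i^2}\Big\}.
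\]
Let $K(y)=\#\{i:p_i\leq y\}$. Using \eqref{eq:cell} and $(\eta n)^{-1/2}\leq C\eta$, we obtain
\begin{equation}\label{eq:mismatch}
\E D(x)\leq C\eta\sum_i\min\{1,x^2/p_i^2\}=C\eta\int_x^\infty K(y)\,\frac{2x^2}{y^3}\,dy .
\end{equation}

\emph{Step 2: A pathwise bound.} For $W\in\{U,V\}$, let $r_W(a)$ be the number of BH rejections for the vector $W$ at level $a>0$. Put $\tau_W(a)=ar_W(a)/M$ and $F_W(y)=\#\{i:W_i\leq y\}$. By the definition of BH,
\begin{equation}\label{eq:bhfacts}
F_W(\tau_W(a))=r_W(a),\qquad\text{and}\qquad F_W(y)\geq My/a\ \text{ implies }\ \tau_W(a)\geq y .
\end{equation}
Both p-value vectors lie between $e^{-\eta}U$ and $V$. As BH is monotone,
\[
d(R_a,R'_a)\leq\Big(1-\frac{r_U(a)}{r_U(ae^\eta)}\Big)+\Big(1-\frac{\tau_V(a)}{\tau_U(a)}\Big).
\]
The first term is at most the sum of $1/k$ over $r_U(a)<k\leq r_U(ae^\eta)$. Each $k$ occurs for a set of levels whose $da/a$-measure is at most $\eta$. The integral of this term is therefore at most $\eta(1+\log M)$.

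The second term is at most
\[
2\int_0^\infty\one\{\tau_V(a)<x\leq\tau_U(a)\leq2x\}\,\frac{dx}x .
\]
Fix $x$ and let $\Lambda=\sup_{y\geq x}F_V(y)/(My)$. If the indicator equals one, then \eqref{eq:bhfacts} and $F_U\leq F_V+D$ give
\[
\Lambda\leq\frac1a=\frac{F_U(\tau_U(a))}{M\tau_U(a)}\leq\Lambda+\frac{D(2x)}{Mx}.
\]
The levels $a\leq\alpha$ with this property have $da/a$-measure at most $\alpha D(2x)/(Mx)$. For $a\in[\alpha/2,\alpha]$, the indicator also forces $x_1\leq x\leq\alpha$, where $x_1=\max\{\alpha/(4M),\tau_U(\alpha/2)/2\}$. Hence
\begin{equation}\label{eq:path}
\int_{\alpha/2}^\alpha d(R_a,R'_a)\,\frac{da}a\leq\eta(1+\log M)+2\int_{x_1}^\alpha\frac{\alpha D(2x)}{Mx}\,\frac{dx}x .
\end{equation}

\emph{Step 3: The expectation.} Let $y^*$ be the largest $y$ with $K(y)\geq64My/\alpha+8\log n$, and $y^*=0$ if there is none. By \eqref{eq:mismatch},
\[
\E D(2x)\leq C\eta\,(Mx/\alpha+\log n)\qquad\text{for }x\geq y^*.
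\]
Suppose $y^*>0$. By \eqref{eq:tails}, each of the $K(y^*)$ hypotheses with $p_i\leq y^*$ has a p-value of at most $4y^*$ with probability at least $1/2$. Under separate permutations these events are independent, and each implies $U_i\leq8y^*$. By Hoeffding's inequality, with probability at least $1-e^{-K(y^*)/8}\geq1-1/n$,
\[
F_U(8y^*)\geq K(y^*)/4\geq16My^*/\alpha .
\]
Then \eqref{eq:bhfacts} gives $\tau_U(\alpha/2)\geq8y^*$. In all cases, therefore, $\PP(x_1<y^*)\leq1/n$. The left side of \eqref{eq:path} is always at most $\log2$, so its expectation is at most
\[
\frac1n+\eta(1+\log M)+C\eta\int_{\alpha/(4M)}^\alpha\Big(1+\frac{\alpha\log n}{Mx}\Big)\frac{dx}x\leq C\eta\log(nM).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prds}]
The random level has density $1/(\Delta a)$ on $[\alpha e^{-\Delta},\alpha]\subseteq[\alpha/2,\alpha]$. We apply Theorem~\ref{theo:shuffle} conditionally on the data. It shows that the FDR exceeds the FDR under separate permutations by at most $C\log(nM)/(\Delta n^{1/3})$. The latter FDR is at most $\pi_0\alpha(1-e^{-\Delta})/\Delta\leq(1-\Delta/3)\pi_0\alpha$.
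\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
Fix $i\in I_0$ and write $y_s=Y_s^i$. Let $F$ be an event that is increasing in the loss indicators of all hypotheses and depends only on those up to time $t$. We claim that, for $\ell\leq\ell'\leq t\leq t'$,
\begin{equation}\label{eq:mono}
\PP(F\mid L^i_{t'}=\ell)\leq\PP(F\mid L^i_t=\ell').
\end{equation}
Put $Z_s^j=Y_s^j-\Sigma_{ij}y_s$. These variables are independent of $(y_s)_{s\geq0}$, and
\[
\xi_s^j=\one\{\Sigma_{ij}(y_s-y_0)+Z_s^j-Z_0^j\geq0\}.
\]
Hence $\PP(F\mid y_0,y_1,\ldots)$ is a nondecreasing function of the differences $y_s-y_0$, $s\leq t$. Condition on $y_0$ and on the set $T$ of times up to $t'$ at which hypothesis $i$ loses. The differences are then independent, with densities proportional to $e^{-(v+y_0)^2/2}$ on $v\geq0$ for $s\in T$, and on $v<0$ otherwise. Both families have likelihood ratios that decrease in $v$ as $y_0$ increases. Thus $\PP(F\mid y_0,T)$ is a function of $y_0$ and $T\cap\{1,\ldots,t\}$ that is nonincreasing in the former and nondecreasing in the latter.

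Given $L^i_{t'}=\ell$, the variable $y_0$ is distributed as the $(\ell+1)$-th largest of $t'+1$ standard normal variables, and $T$ is an independent uniform $\ell$-subset of $\{1,\ldots,t'\}$. Replacing $(t',\ell)$ by $(t,\ell')$ makes $y_0$ stochastically smaller and $T\cap\{1,\ldots,t\}$ stochastically larger. This proves \eqref{eq:mono}.

Now let $G_r=\{P^i\leq\alpha r/M\}$ and $F_r=\{|R|<r\}$. We show that, whenever $r\geq2$ and $\PP(G_{r-1})>0$,
\begin{equation}\label{eq:tele}
\PP(F_r\mid G_{r-1})\leq\PP(F_r\mid G_r).
\end{equation}
For the classical rule this follows from \eqref{eq:mono} with $t=t'=B$. For the BC rule, $P^j\leq\alpha r/M$ is equivalent to $L^j_{B_r}\leq h-1$, where $B_r=\lceil hM/(r\alpha)\rceil-1\geq h$. Since $B_r$ is nonincreasing in $r$, the event $F_r$ depends only on the indicators up to time $B_r$, and it is increasing in them. Given $G_r$, the count $L^i_{B_r}$ is uniform on $\{0,\ldots,h-1\}$, and likewise for $r-1$. So \eqref{eq:tele} follows by averaging \eqref{eq:mono} over $\ell=\ell'$, with $t=B_r$ and $t'=B_{r-1}$.

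We finish with the telescoping argument of \citet{by}. Summing over those $r$ with $\PP(G_r)>0$, and using $\PP(G_r)\leq\alpha r/M$ and \eqref{eq:tele},
\[
\E\Big[\frac{\one\{i\in R\}}{\max(|R|,1)}\Big]\leq\frac\alpha M\sum_r\big(\PP(F_{r+1}\mid G_r)-\PP(F_r\mid G_r)\big)\leq\frac\alpha M .
\]
Summing over $i\in I_0$ completes the proof.
\end{proof}

\end{document}
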